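\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,parskip}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Event-triggered stabilization from the slow model alone:\\ a necessary and sufficient condition under\\ uncertain time-varying fast dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which nonlinear two-time-scale plants can be asymptotically stabilized over a network when only the slow model is known. The slow model is Lipschitz and the slow state is measured. The fast dynamics are exponentially stable, of unknown order, possibly time-varying, and known only through a bound. The state and the input must converge to zero, uniformly over this uncertainty. We prove that three statements are equivalent: some nonanticipative controller succeeds, even one that communicates continuously and measures the fast state; the slow model has a nonsmooth control Lyapunov function of the state and the input with a positive margin; an event-triggered controller with a fixed minimum inter-transmission time succeeds, using only the slow state and the held input. The equivalence holds locally and, for globally Lipschitz slow models, globally. The guaranteed inter-transmission time depends only on the margin and on the Lipschitz constant. For continuously differentiable slow models, we reduce the local question exactly to a linear stabilizability test and to a system whose states are the uncontrollable zero modes. This yields an explicit criterion for analytic models with one such mode. It also yields models that can be stabilized in this way although they have no continuous static feedback to emulate.
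\end{abstract}

\textbf{Keywords:} event-triggered control, singular perturbations, control Lyapunov functions.

\section{Introduction}

A feedback law is usually designed on a model that omits the fast dynamics of the plant, and it is usually implemented with a finite transmission rate. Abdelrahim, Postoyan and Daafouz \cite{APD} brought these two approximations together and asked whether a stabilizing event-triggered controller can be synthesized from the slow model alone. They start from a given stabilizing feedback. Under input-to-state stability and interconnection conditions they obtain semiglobal practical stability, and under further conditions global asymptotic stability. Later work on networked two-time-scale systems, such as \cite{WMN}, also gives sufficient conditions for a given controller, in the tradition of \cite{SK}. These results do not say for which slow models the synthesis problem has a solution.

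General stabilization theory does not answer this question either. Asymptotic controllability implies stabilizability by sample-and-hold feedback \cite{CLSS}, and sample-and-hold and hybrid controllers tolerate fast actuators \cite{KST,ST}. However, the admissible sampling period and time constant may shrink to zero with the required accuracy, so fixed values give only practical stability. Asymptotic stability with a positive time between updates has been obtained under additional hypotheses \cite{Gr,KK,PM}. The closest of these results is due to Proskurnikov and Mazo \cite{PM}. They assume, among other things, a smooth control Lyapunov function whose gradient makes a uniformly obtuse angle with the closed-loop vector field. For systems with center manifolds, \cite{SMMT} proves ultimate boundedness, and asymptotic stability under structural restrictions. The last four works do not address neglected fast dynamics.

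In this paper we solve the existence problem for Lipschitz slow models whose fast dynamics are exponentially stable but otherwise uncertain and possibly time-varying. No stabilizing feedback is assumed. The first result is that \emph{if any nonanticipative controller tolerates the fast dynamics, then so does an event-triggered controller that has a fixed minimum inter-transmission time and is built from the slow model alone}. Both properties are equivalent to a control Lyapunov inequality. The Lyapunov function depends on the input as well as on the state. This reflects the difficulty pointed out in \cite{APD}: each change of the input excites the fast dynamics.

The second result concerns the local problem for $C^1$ slow models. After the uncontrollable zero modes are split off, the remaining linearization must be stabilizable. When it is, the answer depends only on the drift of the zero modes while all the other states are at rest. Motions generated by oscillating inputs, on which nonholonomic control relies, therefore cannot help.

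Several of our tools are classical. The converse Lyapunov argument adapts the value function of \cite{So83} to a differential game with the strategies of \cite{EK}. The regularization by inf-convolution and patching follows \cite{CLSS,Ri}, and the controller uses extremal aiming \cite{KS}. The fixed inter-transmission time comes from an additional step: the aiming radius is taken proportional to the speed of the slow model, with a positive floor where that speed is very small.

Section \ref{s:problem} states the problem and Section \ref{s:ass} gives the assumptions. The equivalence and the controller are presented in Section \ref{s:main}. Section \ref{s:C1} treats differentiable slow models. The Appendix contains the proofs.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\mathbb B(\xi,s)$ for the closed ball with center $\xi$ and radius $s$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\KL$ are the usual ones. Uniform stability, uniform boundedness and uniform attractivity together give a $\KL$ estimate \cite[Lemma 4.5]{Kh}. For every $\beta\in\KL$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that
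\begin{equation}\label{e:KL}
\alpha_1(\beta(s,t))\le\alpha_2(s)e^{-t}\qquad\text{for all }s,t\ge0,
\end{equation}
see \cite[Proposition 7]{So98}.

A vector $p$ is a \emph{proximal subgradient} of $V$ at $\xi$, written $p\in\partial_PV(\xi)$, if for some $c$ we have $V(\xi')\ge V(\xi)+\ip{p}{\xi'-\xi}-c|\xi'-\xi|^2$ for all $\xi'$ near $\xi$. For continuous $V$, the set $\partial_LV(\xi)$ consists of the limits of sequences $p_i\in\partial_PV(\xi_i)$ with $\xi_i\to\xi$. We use the following standard optimality condition \cite[Chapter 1]{CLSW}.

\begin{lemma}\label{l:opt}
Let $W$ be Lipschitz near $\hat\xi$, and let $\hat\xi$ minimize $W$ over a closed convex set. Then there is $p\in\partial_LW(\hat\xi)$ such that $-p$ lies in the normal cone to the set at $\hat\xi$.
\end{lemma}

\section{Problem statement}\label{s:problem}

The designer knows the slow model
\begin{equation}\label{e:slow}
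\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}
We write $\xi=(x,u)$, and we split other vectors of $\R^{n+m}$ as $p=(p_x,p_u)$. The actual plant is
\begin{equation}\label{e:plant}
\dot x=F(t,x,z,u),\qquad \epsilon\dot z=G(t,x,z,u),
\end{equation}
where $\epsilon>0$ and the fast state $z$ has any finite dimension. We compare two kinds of controllers.

A \emph{nonanticipative controller} for a family of plants assigns a locally bounded measurable input to each plant and each initial state. There is one restriction: two plants with the same initial state, whose equations agree at all times in $[0,t)$, receive the same input almost everywhere on $[0,t)$. This covers every well-posed causal feedback, including discontinuous, time-varying, hybrid and adaptive ones. The controller may communicate continuously, measure $z$, and know $\epsilon$ and the equations of the plant up to the present.

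An \emph{event-triggered controller} consists of $T>0$ and a map $\kappa:\R^{n+m}\to\R^m$. Starting from a held value $u_0$, it generates
\begin{equation}\label{e:etc}
\xi_j=(x(jT),u_j),\qquad u_{j+1}=\kappa(\xi_j),\qquad u(t)=u_{j+1}\ \text{ on } I_j:=[jT,(j+1)T).
\end{equation}
A transmission takes place at time $jT$ only if $\kappa(\xi_j)\neq u_j$. Transmissions are therefore at least $T$ apart. The controller has no memory other than the held input and the checking clock.

A controller \emph{stabilizes} a family of plants if there are $\beta\in\KL$ and $R\in(0,\infty]$ such that, for every plant in the family,
\begin{equation}\label{e:stab}
|(x(t),z(t),u(t))|\le\beta(s_0,t)\qquad\text{for all }t\ge0\text{ whenever }s_0<R .
\end{equation}
Here $s_0$ is the norm of the initial state, which includes $u_0$ in the case of (\ref{e:etc}). The stabilization is \emph{global} if $R=\infty$. We call it \emph{local} when any $R>0$ is allowed.

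\section{Assumptions}\label{s:ass}

\begin{ass}\label{a:f}
The map $f$ is Lipschitz on $\R^{n+m}$ with constant $L>0$, and $f(0)=0$.
\end{ass}

For local questions it is enough that $f$ be Lipschitz near the origin, since it can be modified elsewhere. The next assumption says that (\ref{e:slow}) is the slow model of (\ref{e:plant}) and that the boundary layer is exponentially stable.

\begin{ass}\label{a:plant}
The maps $F,G$ are measurable in $t$ and Lipschitz in $(x,z,u)$ uniformly in $t$. There are $M\ge1$ and $M$-Lipschitz functions $h(x,u)$ and $U(x,z,u)$, with $h(0)=0$, such that, with $y:=z-h(x,u)$, the following hold everywhere:
\begin{gather*}
|F(t,x,z,u)-f(x,u)|\le M|y|,\qquad |y|\le U(x,z,u)\le M|y|,\\
\limsup_{s\downarrow0}\frac{U(x,z+sG(t,x,z,u),u)-U(x,z,u)}{s}\le-\frac{U(x,z,u)}{M}.
\end{gather*}
\end{ass}

We denote by $\mathcal P(M,\epsilon)$ the family of all plants (\ref{e:plant}) with parameter $\epsilon$ that satisfy Assumption \ref{a:plant} with the bound $M$. The globally Lipschitz plants of \cite[Proposition 1]{APD}, with their equilibrium at the origin, are of this type: take for $U$ a multiple of the square root of the quadratic Lyapunov function of the fast model.

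The condition on the slow model is expressed through
\begin{equation}\label{e:H}
H_\delta(\xi,p):=\min\big\{\ip{p_x}{f(\xi)}+\delta|p_x||f(\xi)|,\ \ \delta|p_x|-|p_u|\big\}.
\end{equation}

\begin{defn}\label{d:clf}
A \emph{control Lyapunov function with margin} $\delta\in(0,1]$ is a continuous positive definite function $V$ on a neighborhood of the origin of $\R^{n+m}$ such that
\begin{equation}\label{e:clf}
H_\delta(\xi,p)\le-\alpha(\xi)\qquad\text{for all }\xi\ne0\text{ and all }p\in\partial_PV(\xi),
\end{equation}
where $\alpha$ is continuous and positive away from the origin. It is \emph{global} if it is defined on $\R^{n+m}$ and is radially unbounded.
\end{defn}

The two terms in (\ref{e:H}) correspond to holding the input and to changing it. One of these actions must decrease $V$, even if $x$ is pushed in the worst direction by $\delta$ times the distance travelled.

\section{Main results}\label{s:main}

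\subsection{A first observation}

Stabilizability of the slow model does not by itself allow a minimum inter-transmission time. Let $J$ be the rotation of $\R^2$ by a right angle and consider
\[
\dot x=Jx+\big(|u-x|^2-|x|^4\big)x,\qquad x,u\in\R^2 .
\]
The feedback $u=x$ is asymptotically stabilizing. While $u$ is held, the angle $\varphi$ from $u$ to $x$ grows at unit rate (use any fixed direction if $u=0$). Since $|u-x|\ge|x||\sin\varphi|$,
\[
\tfrac{d}{dt}|x|^{-2}\le-2\sin^2\varphi+2|x|^2 .
\]
If updates are at least $T>0$ apart, the long-run average of $\sin^2\varphi$ is bounded below by a positive constant. Hence no nonzero solution converges to the origin, whatever the transmitted values are. The next theorem shows that this cannot happen for a slow model that can be stabilized in spite of its fast dynamics.

\subsection{A necessary and sufficient condition}

We use an auxiliary game with state $\xi=(x,u)$ and parameter $\delta\in(0,1]$:
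\begin{equation}\label{e:game}
\dot x=f(\xi)+\delta\big(|f(\xi)|+|\omega|\big)D,\qquad \dot u=\omega .
\end{equation}
The disturbance $D$ is a measurable function with values in the closed unit ball of $\R^n$. A \emph{strategy} maps each $D$ to a locally integrable $\omega$, in such a way that disturbances which agree on $[0,t)$ produce the same $\omega$ almost everywhere on $[0,t)$.

\begin{thm}\label{t:main}
Under Assumption \ref{a:f}, the following statements are equivalent when all are read locally. They are also equivalent when all are read globally.
\begin{enumerate}
\item[(i)] For every $M\ge1$, there are $\epsilon>0$ and a nonanticipative controller that stabilizes $\mathcal P(M,\epsilon)$.
\item[(ii)] There are $\delta\in(0,1]$, $\beta\in\KL$ and $R>0$ ($R=\infty$ in the global case) such that, from each $\xi(0)$ with $|\xi(0)|<R$, some strategy for (\ref{e:game}) ensures $|\xi(t)|+|\omega(t)|\le\beta(|\xi(0)|,t)$ for every $D$ and almost all $t$.
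\item[(iii)] There is a control Lyapunov function with some margin $\delta\in(0,1]$.
\item[(iv)] There is a single event-triggered controller (\ref{e:etc}) such that, for every $M\ge1$, there is $\epsilon^*(M)>0$ for which it stabilizes $\bigcup_{0<\epsilon\le\epsilon^*(M)}\mathcal P(M,\epsilon)$.
\end{enumerate}
If (iii) holds with margin $\delta$, then (iv) holds with
\begin{equation}\label{e:const}
T=\frac{\gamma^3}{L},\qquad \epsilon^*(M)=\frac{\gamma^5}{2M(M^2+L)},\qquad\text{where }\gamma:=\frac{\delta}{20}.
\end{equation}
\end{thm}

When these statements hold, we say that $f$ \emph{admits a slow design}, locally or globally. The constants in (\ref{e:const}) are not optimized. They do not depend on the dimensions, on the regularity of $V$, or on the rate of convergence, which need not be exponential.

\begin{rmk}\label{r:scope}
The proof of necessity uses plants with a time-varying coupling between the fast and slow states. Failure of (iii) therefore means that no controller works for the whole family. It does not mean that each plant is unstabilizable, and it says nothing about smaller families, such as smooth time-invariant ones.
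\end{rmk}

\subsection{The event-triggered controller}\label{s:ctrl}

We first replace $V$ by a more regular function and choose a length scale $r$.

\begin{lemma}\label{l:reg}
Suppose that Assumption \ref{a:f} holds and that $V$ is a control Lyapunov function with margin $\delta$. Then there are an open neighborhood $\mathcal O$ of the origin and functions $W$ and $r$ with the following properties.
\begin{enumerate}
\item[(a)] $W$ is continuous and positive definite on $\mathcal O$, and locally Lipschitz on $\mathcal O\setminus\{0\}$.
\item[(b)] $r$ is $1$-Lipschitz on $\R^{n+m}$, positive on $\mathcal O\setminus\{0\}$, and $|f(\xi)|/L\le r(\xi)\le|\xi|$.
\item[(c)] If $\xi\in\mathcal O\setminus\{0\}$ and $p\in\partial_LW(\xi)$, then $p\ne0$ and
\[
|p_u|\ge\tfrac\delta2|p|\qquad\text{or}\qquad \ip{p_x}{f(\xi)}\le-\tfrac\delta2|p|Lr(\xi).
\]
\end{enumerate}
If $V$ is global, then $\mathcal O=\R^{n+m}$ and $W$ is radially unbounded.
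\end{lemma}

Let $\gamma$ and $T$ be given by (\ref{e:const}). Choose $\varrho>0$ with $\mathbb B(0,3\varrho)\subset\mathcal O$, or $\varrho=\infty$ in the global case. For $0<|\xi|\le\varrho$, select a minimizer $\hat\xi$ of $W$ over $\mathbb B(\xi,\gamma r(\xi))$ and put
\[
\nu(\xi):=\frac{\xi-\hat\xi}{\gamma r(\xi)} .
\]
The controller is
\begin{equation}\label{e:kappa}
\kappa(\xi):=\begin{cases}
u-\gamma^2r(\xi)\dfrac{\nu_u(\xi)}{|\nu_u(\xi)|}&\text{if }0<|\xi|\le\varrho\text{ and }|\nu_u(\xi)|\ge\delta/2,\\[2mm]
u&\text{otherwise.}
\end{cases}
\end{equation}
Thus a transmission is triggered when the direction to the best nearby point has a significant input component.

\section{The case of differentiable slow models}\label{s:C1}

Let $f$ be $C^1$ near the origin, with $f(0)=0$ and Jacobian $[A\ B]$ there. Let $k$ be the dimension of the left null space of $[A\ B]$. After an orthogonal change of coordinates, $x=(x_1,x_2)$ with $x_2\in\R^k$, $f=(f_1,f_2)$, and
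\[
A=\begin{bmatrix}A_1&A_{12}\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix}.
\]
If $(A_1,B_1)$ is stabilizable, choose any $K$ such that $A_K:=A_1+B_1K$ is Hurwitz. By the implicit function theorem, the equation $f_1(x_1,x_2,Kx_1+w)=0$ has a unique small solution $x_1=\chi(x_2,w)$ for small $(x_2,w)$. We define the \emph{residual system} by
\begin{equation}\label{e:res}
\dot x_2=q(x_2,w):=f_2\big(\chi(x_2,w),x_2,K\chi(x_2,w)+w\big).
\end{equation}
Its input is $w\in\R^m$, and its Jacobian at the origin is zero.

\begin{thm}\label{t:red}
A $C^1$ slow model $f$ with $f(0)=0$ admits a local slow design if and only if $(A_1,B_1)$ is stabilizable and $q$ admits a local slow design. The condition on $q$ is void when $k=0$.
\end{thm}

In particular, a nonzero uncontrollable eigenvalue in the closed right half-plane excludes a slow design, whatever the nonlinear terms are. So does a nontrivial Jordan block at zero in the uncontrollable part.

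\begin{cor}\label{c:tests}
In the setting of Theorem \ref{t:red}, suppose that $(A_1,B_1)$ is stabilizable.
\begin{enumerate}
\item[(a)] Let $f$ be real analytic and $k=1$. Then $f$ admits a local slow design if and only if there is $C>0$ such that, for every small $x_2\ne0$, some $w$ satisfies $|w|\le C|x_2|$ and $x_2\,q(x_2,w)<0$.
\item[(b)] Let $q=q_d+o(|(x_2,w)|^d)$, where $q_d$ is a homogeneous polynomial map of degree $d\ge2$. Suppose that every state of $\dot x_2=q_d(x_2,w)$ can be steered arbitrarily close to zero by piecewise constant inputs. Then $f$ admits a local slow design.
\end{enumerate}
\end{cor}

The following examples illustrate both outcomes. The negative conclusions are meant in the sense of Remark \ref{r:scope}.

\begin{itemize}
\item For $\dot x_1=u$, $\dot x_2=x_2^d+x_1^3$ with $d\ge2$, the gain $K=-1$ gives $q=x_2^d+w^3$. A local slow design exists for $d\ge3$ and does not exist for $d=2$.
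\item The angular velocity of a rigid body with two torques has the normal form $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1x_2$. With $K=-I$ we get $q=w_1w_2$, so a local slow design exists.
\item For a $C^1$ driftless system $\dot x=\Gamma(x)u$ with $\operatorname{rank}\Gamma(0)=m<n$, the equation $f_1=0$ forces $u=0$. Hence $q\equiv0$ and there is no slow design, even when the system is controllable.
\item Artstein's circles \cite{Ar} are given by $\dot x=ux^2$, with $x\in\mathbb C$ and $u\in\R$. Since $\frac{d}{dt}x^{-1}=-u$, part (b) applies with $d=3$. However, no continuous static feedback is asymptotically stabilizing: it would have constant sign on each small invariant circle with the origin removed, and that circle would be a homoclinic orbit. Thus (\ref{e:kappa}) covers slow models to which emulation of a continuous static feedback cannot be applied.
\end{itemize}

\section{Conclusion}

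For Lipschitz slow models with uncertain, time-varying and exponentially stable fast dynamics, we have characterized when a stabilizing controller can be designed from the slow model. Whenever one exists, it can be taken event-triggered, with a fixed minimum inter-transmission time and no measurement of the fast state. For $C^1$ models, the local question reduces to a linear test and to the residual system. We have not treated output feedback, time-invariant uncertainty classes, or the minimization of the number of transmissions.

\section*{Appendix}

\textbf{Proof of Lemma \ref{l:reg}.}
We may assume that $V$ is defined on an open set $\mathcal O$ and has compact sublevel sets. This is already so in the global case. In the local case, restrict $V$ to a small closed ball, take $c>0$ below its minimum on the boundary, and replace $V$ by $V/(c-V)$ on $\mathcal O:=\{V<c\}$. This multiplies proximal subgradients by a factor of at least $1/c$. Since $H_\delta$ is positively homogeneous in $p$, Definition \ref{d:clf} still holds.

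For $j\in\mathbb Z$, put $s_j=2^j$ and $\mathcal A_j=\{s_j/8\le V\le8s_j\}$, and define the locally Lipschitz function
\[
V_j(\xi):=\min_{\xi'\in\mathcal O}\big\{V(\xi')+|\xi-\xi'|^2/\lambda_j\big\},\qquad\lambda_j>0 .
\]
Let $\xi\in\mathcal A_j$ and let $\xi'$ be a minimizer. Then $|\xi-\xi'|^2/\lambda_j\le V(\xi)-V(\xi')\le8s_j$. As $V$ is uniformly continuous on $\{V\le8s_j\}$, both $|\xi-\xi'|$ and $V(\xi)-V(\xi')$ tend to zero with $\lambda_j$, uniformly on $\mathcal A_j$.

The vector $p=2(\xi-\xi')/\lambda_j$ belongs to $\partial_PV(\xi')$. It is also the only possible proximal subgradient of $V_j$ at $\xi$, because a quadratic function with gradient $p$ touches $V_j$ from above there. Moreover,
\[
H_\delta(\xi,p)\le H_\delta(\xi',p)+2L|p||\xi-\xi'|\le-\alpha(\xi')+4L\big(V(\xi)-V(\xi')\big).
\]
We can therefore fix $\lambda_j$ and $a_j>0$ such that, on $\mathcal A_j$,
\begin{equation}\label{e:Vj}
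0\le V-V_j\le s_j/30,\qquad H_\delta(\xi,p)\le-a_j\quad\text{for all }p\in\partial_PV_j(\xi).
\end{equation}

Let $W_j=\sqrt{s_j}+V_j/\sqrt{s_j}$, and define $W(0)=0$ and $W(\xi)=\min\{W_j(\xi):\xi\in\mathcal A_j\}$ for $\xi\neq0$. With $\tau=V(\xi)/s_j\in[1/8,8]$, (\ref{e:Vj}) gives
\[
\tau^{1/2}+\tau^{-1/2}-0.1\le W_j(\xi)/\sqrt{V(\xi)}\le\tau^{1/2}+\tau^{-1/2}.
\]
Some $j$ has $\tau\in[1,2]$, and for this $j$ the ratio is below $2.2$. If $\tau\notin(1/4,4)$, the ratio is at least $2.4$. Hence $1.9\sqrt V\le W\le2.2\sqrt V$, and only indices with $\tau\in(1/4,4)$ attain the minimum. Near any $\xi\ne0$, the function $W$ is thus the minimum of the finitely many $W_j$ with $s_j/8<V(\xi)<8s_j$. This proves (a) and the last assertion of the lemma.

A proximal subgradient of $W$ at $\xi$ is a proximal subgradient of each $W_j$ that attains the minimum there. By (\ref{e:Vj}) and passage to the limit, each compact subset of $\mathcal O\setminus\{0\}$ has a constant $a>0$ such that
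\begin{equation}\label{e:WL}
H_\delta(\xi,p)\le-a,\qquad|p|\le1/a\qquad\text{for all }p\in\partial_LW(\xi).
\end{equation}
In particular, $p\ne0$.

Let $\mathcal H$ be the set of $\xi\in\mathcal O\setminus\{0\}$ at which some $p\in\partial_LW(\xi)$ has $|p_u|<\delta|p|/2$. Any such $p$ has $|p_x|>|p|/2$, so the second term in (\ref{e:H}) is positive. By (\ref{e:WL}), the first term is at most $-a$. It follows that
\begin{equation}\label{e:hold}
\ip{p_x}{f(\xi)}\le-\tfrac\delta2|p||f(\xi)|,\qquad|f(\xi)|\ge a^2 .
\end{equation}
Set $\sigma=|f|/L$ on $\mathcal H$, $\sigma=1$ on the rest of $\mathcal O\setminus\{0\}$, and $\sigma=0$ elsewhere. By (\ref{e:hold}), $\sigma$ is locally bounded away from zero on $\mathcal O\setminus\{0\}$. Hence
\[
r(\xi):=\max\Big\{|f(\xi)|/L,\ \inf_{\xi'}\big(\sigma(\xi')+|\xi-\xi'|\big)\Big\}
\]
satisfies (b). On $\mathcal H$ we have $Lr=|f|$, so (\ref{e:hold}) gives (c).\hfill$\Box$

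The next two lemmas concern the controller of Section \ref{s:ctrl}. In both, $R=\infty$ if $V$ is global. Define the nominal step
\[
\Delta(\xi):=\big(Tf(\xi),\ \kappa(\xi)-u\big),\qquad\text{so that}\qquad T|f(\xi)|\le|\Delta(\xi)|\le2\gamma^2r(\xi).
\]

\begin{lemma}\label{l:desc}
There are $\beta\in\KL$ and $R>0$ such that every sequence with $|\xi_0|<R$ and
\begin{equation}\label{e:step}
|\xi_{j+1}-\xi_j-\Delta(\xi_j)|\le\gamma^4r(\xi_j)\qquad\text{for all }j
\end{equation}
satisfies $|\xi_j|\le\beta(|\xi_0|,j)$.
\end{lemma}

\textbf{Proof.}
A sequence that reaches the origin stays there. Let $0<|\xi|\le\varrho$, let $\xi^+=\xi+\Delta'$ be a step allowed by (\ref{e:step}), and write $r=r(\xi)$ and $\nu=\nu(\xi)$. Since $\gamma r<|\xi|$, we have $\hat\xi\ne0$. By Lemmas \ref{l:opt} and \ref{l:reg}(c), $\hat\xi$ lies on the boundary of its ball, and the unit vector $\nu$ is a positive multiple of an element of $\partial_LW(\hat\xi)$. Recall that $\delta/2=10\gamma$ and $\gamma\le1/20$.

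If $|\nu_u|\ge10\gamma$, put $s=\gamma^2r$. Since $T|f(\xi)|\le\gamma^3r$,
\[
\ip{\nu}{\Delta'}\le-10\gamma s+\gamma s+\gamma^2s\le-7\gamma s .
\]
Otherwise the input is held, and we put $s=\gamma^3r=TLr$. Lemma \ref{l:reg}(c) at $\hat\xi$ gives $\ip{\nu_x}{f(\hat\xi)}\le-10\gamma L(1-\gamma)r$. Also $|f(\xi)-f(\hat\xi)|\le L\gamma r$. Hence
\[
\ip{\nu}{\Delta'}\le-10\gamma(1-\gamma)s+\gamma s+\gamma s\le-7\gamma s .
\]
In both cases $|\Delta'|\le2s$ and $\gamma^3r\le s\le\gamma^2r$. As $r(\xi^+)\ge r-2s$, we obtain
\[
|\xi^+-\hat\xi|=|\gamma r\nu+\Delta'|\le\gamma r+\ip{\nu}{\Delta'}+\frac{|\Delta'|^2}{2\gamma r}\le\gamma r-5\gamma s\le\gamma r(\xi^+)-\gamma^4r .
\]
Thus $\mathbb B(\hat\xi,\gamma^4r)\subset\mathbb B(\xi^+,\gamma r(\xi^+))$. The function $\widehat W(\xi):=\min_{\mathbb B(\xi,\gamma r(\xi))}W$ therefore satisfies
\begin{equation}\label{e:dec}
\widehat W(\xi)-\widehat W(\xi^+)\ge W(\hat\xi)-\min_{\mathbb B(\hat\xi,\gamma^4r)}W .
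\end{equation}
By Lemma \ref{l:reg}(c), $W$ has no local minimum other than the origin, so the right side is positive. It is continuous in $(\hat\xi,r)$, and is hence bounded away from zero when $\xi$ ranges over a compact set that excludes the origin.

Since $|\hat\xi-\xi|\le\gamma|\xi|$, the function $\widehat W$ lies between two class $\mathcal K$ functions of $|\xi|$ for $|\xi|\le2\varrho$. They can be taken in $\mathcal K_\infty$ in the global case. As $|\xi^+|\le2|\xi|$, (\ref{e:dec}) keeps sequences with small initial values in $\{|\xi|\le\varrho\}$. It also gives uniform stability, boundedness and attractivity.\hfill$\Box$

The fast state may initially be much larger than $r(\xi)$, and it carries errors from one interval to the next. The following lemma accounts for this through a sequence $b_j$.

\begin{lemma}\label{l:hidden}
There are $\beta\in\KL$ and $R>0$ with the following property. Let $x$ be locally absolutely continuous, let $\xi_j$ and $u_j$ satisfy (\ref{e:etc}), and put
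\[
S_j:=|u_{j+1}-u_j|+\int_{I_j}|f(x,u_{j+1})|\,dt,\qquad E_j:=\int_{I_j}|\dot x-f(x,u_{j+1})|\,dt .
\]
Suppose that numbers $b_j\ge0$ satisfy $|\xi_0|+b_0<R$ and, for all $j$,
\begin{equation}\label{e:hidden}
b_{j+1}\le\tfrac14b_j+S_j,\qquad E_j\le\gamma^5(b_j+S_j).
\end{equation}
Then $|\xi_j|+b_j+S_j+E_j\le\beta(|\xi_0|+b_0,j)$ for all $j$.
\end{lemma}

\textbf{Proof.}
Write $r_j=r(\xi_j)$ and $m_j=\max\{r_j,b_j\}$. On the closure of $I_j$ we have $|(x(t),u_{j+1})-\xi_j|\le S_j+E_j$. Therefore
\[
S_j\le(\gamma^2+\gamma^3)r_j+\gamma^3(S_j+E_j).
\]
With (\ref{e:hidden}), this gives $S_j\le2\gamma^2m_j$ and $E_j\le2\gamma^5m_j$. Consequently
\begin{gather}
b_{j+1}\le m_j/2,\qquad|\xi_{j+1}-\xi_j|\le3\gamma^2m_j,\label{e:b}\\
|\xi_{j+1}-\xi_j-\Delta(\xi_j)|\le E_j+\gamma^3(S_j+E_j)\le\gamma^4m_j.\label{e:err}
\end{gather}
If $b_j\le r_j$, then (\ref{e:b}) gives $b_{j+1}\le r_j/2\le r_{j+1}$. Let $j_*\le\infty$ be the first index with $b_j\le r_j$. From $j_*$ on, we have $m_j=r_j\le|\xi_j|$, and (\ref{e:err}) is (\ref{e:step}).

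For $j\le j_*$, (\ref{e:b}) gives $b_j\le2^{-j}b_0$ and $|\xi_j|\le|\xi_0|+b_0$. Together with Lemma \ref{l:desc}, this proves uniform stability and boundedness. For $1\le j\le j_*$ we also have
\[
r_j\le r_{j-1}+3\gamma^2b_{j-1}\le2^{2-j}b_0 .
\]
Since $r$ is continuous and positive on $\mathcal O\setminus\{0\}$, $|\xi_j|$ is uniformly small for all large $j\le j_*$. If $j_*$ is large, Lemma \ref{l:desc} keeps it small afterwards. If $j_*$ is below a given bound, the same lemma gives uniform convergence. This proves uniform attractivity, and the $\KL$ estimate follows.\hfill$\Box$

\textbf{Proof of Theorem \ref{t:main}.}
Each implication below applies to both readings.

\emph{(i)$\Rightarrow$(ii).} Let $L_1=\max\{L,1\}$ and $M=10L_1$. Take $\epsilon$ and the controller from (i), and put $\delta=\frac12\min\{\epsilon,1\}$. For each disturbance $D$, consider the plant with fast state $z=(z_1,z_2,z_3)\in\R^n\times\R^m\times\R^n$ given by
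\begin{gather*}
\dot x=F:=f(x,z_2)+\frac\delta\epsilon\Big(\big|x-z_1-\epsilon\big(z_3-f(x,z_2)\big)\big|+|u-z_2|\Big)D(t),\\
\epsilon\dot z_1=x-z_1,\qquad\epsilon\dot z_2=u-z_2,\qquad\epsilon\dot z_3=F-z_3 .
\end{gather*}
Its fast part consists of first-order lags on the slow state, the input and the slow velocity. Let $h(x,u)=(x,u,f(x,u))$ and $U=|y_1|+4L_1|y_2|+|y_3|$. Then
\[
|F-f(x,u)|\le L|y_2|+\tfrac12\big(|y_1|+|y_3|+(L+1)|y_2|\big)\le U/2 .
\]
Since $G=-y+(0,0,F-f(x,u))$, the upper derivative of $U$ in the direction $G$ is at most $-U/2$. The functions $h$ and $U$ are $M$-Lipschitz, and $|y|\le U\le M|y|$. So the plant belongs to $\mathcal P(M,\epsilon)$.

Given $(x_0,u_0)$, start from $x(0)=x_0$ and $z(0)=(x_0,u_0,0)$. The quantity $\zeta=\epsilon z_3-(x-z_1)$ satisfies $\epsilon\dot\zeta=-\zeta$ and $\zeta(0)=0$, so it vanishes. With $\omega:=(u-z_2)/\epsilon$, we obtain
\[
\dot x=f(x,z_2)+\delta\big(|f(x,z_2)|+|\omega|\big)D,\qquad\dot z_2=\omega .
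\]
This is (\ref{e:game}) with state $(x,z_2)$. The map $D\mapsto\omega$ is a strategy because the controller is nonanticipative, and (\ref{e:stab}) gives the bound in (ii).

\emph{(ii)$\Rightarrow$(iii).} Take $\alpha_1,\alpha_2$ from (\ref{e:KL}). Let $\ell\le\alpha_1$ be nonnegative, nondecreasing, $1$-Lipschitz and positive on $(0,\infty)$. Define
\[
V(\xi_0):=\inf_{\text{strategies}}\ \sup_D\int_0^\infty\ell(|\xi|)\big(1+|f(\xi)|+|\omega|\big)\,dt,\qquad\xi(0)=\xi_0 .
\]
For $|\xi_0|<R$, (ii) gives $V(\xi_0)\le\bar\alpha(|\xi_0|)$, where $\bar\alpha(s)=\alpha_2(s)\big(1+(L+1)\beta(s,0)\big)$. A trajectory of finite cost comes arbitrarily close to the origin, and $|\dot\xi|\le2(|f(\xi)|+|\omega|)$. Hence $V(\xi_0)\ge\frac12\int_0^{|\xi_0|}\ell(s)\,ds$. So $V$ is positive definite and radially unbounded.

We show that $V$ is continuous on $\mathbb B(0,R_1)$ for every $R_1<R$. Let $\xi_0,\xi_0'$ lie in this ball and let $0<s<\min\{1,R/3\}$. Take a strategy from $\xi_0$ with worst-case cost at most $V(\xi_0)+s$, and let $\tau$ be the first time at which $|\xi|\le s$. For every $D$,
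\[
\int_0^\tau\big(1+|f(\xi)|+|\omega|\big)\,dt\le C_s:=\frac{\bar\alpha(R_1)+1}{\ell(s)} .
\]
From $\xi_0'$, apply the same $\omega$, as a function of $D$, up to time $\tau$. The terms containing $\omega$ cancel in $\dot\xi-\dot\xi'$. Gronwall's inequality thus gives $|\xi-\xi'|\le\eta:=e^{2LC_s}|\xi_0-\xi_0'|$ on $[0,\tau]$. If $\eta\le s$, continue from $\xi'(\tau)$ with the strategy of (ii). This defines a strategy, since $\tau$ is determined by the past of $D$. It shows that
\[
V(\xi_0')\le(1+L\eta)\big(V(\xi_0)+s+\eta C_s\big)+\bar\alpha(2s).
\]
Choosing first $s$ and then $|\xi_0-\xi_0'|$ small, and exchanging the two points, proves continuity.

We claim that (\ref{e:clf}) holds with $\alpha(\xi)=\ell(|\xi|)$. Suppose that it fails for some $0<|\xi_0|<R$ and $p\in\partial_PV(\xi_0)$. Then there is $c>0$ such that both terms of $H_\delta(\xi,p)$ exceed $c-\ell(|\xi|)$ for all $\xi$ near $\xi_0$. Let $D_0=p_x/|p_x|$, with $D_0=0$ if $p_x=0$. Near $\xi_0$, under $D=D_0$ and for every $\omega$,
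\[
\ip{p}{\dot\xi}+\ell(|\xi|)(1+|\omega|)\ge c(1+|\omega|).
\]
For small $s>0$, take a strategy with worst-case cost at most $V(\xi_0)+s^2$. Play $D_0$ until the time $\tau$ at which $\int_0^\tau(1+|\omega|)\,dt=s$. On this interval $|\xi-\xi_0|=O(s)$. What the strategy does after $\tau$ is a strategy from $\xi(\tau)$. Using the proximal inequality, we get
\[
V(\xi_0)+s^2\ge\int_0^\tau\ell(|\xi|)(1+|\omega|)\,dt+V(\xi(\tau))\ge V(\xi_0)+cs-O(s^2).
\]
This is impossible for small $s$.

\emph{(iii)$\Rightarrow$(iv).} Apply (\ref{e:kappa}) to a plant in $\mathcal P(M,\epsilon)$ with $\epsilon\le\epsilon^*(M)$, and let $b=U/M$. Solutions exist for all times because $F$ and $G$ are Lipschitz. By Assumption \ref{a:plant}, almost everywhere between checking times we have $\dot U\le-U/(M\epsilon)+M|\dot x|$ and $|\dot x-f(x,u)|\le M^2b$. Thus
\[
\dot b\le-\lambda b+|f(x,u)|,\qquad\lambda:=\frac1{M\epsilon}-M^2\ge\frac{M^2+2L}{\gamma^5}.
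\]
At time $jT$, $b$ increases by at most $|u_{j+1}-u_j|$. Let $b_j$ be its value before this update. Integration gives
\begin{equation}\label{e:int}
b_{j+1}\le e^{-\lambda T}b_j+S_j,\qquad\sup_{I_j}b\le b_j+S_j,\qquad\int_{I_j}b\,dt\le\frac{b_j+S_j}{\lambda}.
\end{equation}
Since $\lambda T\ge2$ and $M^2/\lambda\le\gamma^5$, (\ref{e:hidden}) holds. On $I_j$ we have $|(x,u)|\le|\xi_j|+S_j+E_j$ and $|z|\le Mb+M|(x,u)|$. Also $b_0\le|z(0)|+M|\xi_0|$. Lemma \ref{l:hidden} now gives (\ref{e:stab}), with $\beta$ and $R$ depending only on $M$ and on the controller.

\emph{(iv)$\Rightarrow$(i).} With $u_0=0$, the controller (\ref{e:etc}) is nonanticipative.\hfill$\Box$

\textbf{Proof of Theorem \ref{t:red}.}

\emph{Step 1: stabilizability of $(A_1,B_1)$ is necessary.} Suppose that $f$ admits a local slow design, so that Lemma \ref{l:desc} applies. Suppose also that a unit row vector $v$ satisfies $vA_1=\mu v$ and $vB_1=0$, with $\operatorname{Re}\mu\ge0$. Take $v$ real if $\mu$ is real.

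Put $\psi(\xi)=vf_1(\xi)$. Its derivative at the origin is the map $(x,u)\mapsto\Lambda x:=\mu vx_1+vA_{12}x_2$. If $\mu$ is not real, the real and imaginary parts of $v$ are independent, so $\Lambda$ maps $\R^n$ onto $\mathbb C$. If $\mu$ is real, $\Lambda$ maps onto $\R$. Indeed, otherwise $(v,0)$ would annihilate $[A\ B]$, contrary to the definition of $k$.

Write $\Delta=\Delta(\xi)$. Since $\Lambda$ is onto and $|1+T\mu|\ge1$, there is $c\in(0,|\Lambda|)$ such that, for each $\xi$, we can choose $\eta\in\R^n$ with
\[
|\eta|=\tfrac12\gamma^2|\Delta|,\qquad|(1+T\mu)\psi(\xi)+\Lambda\eta|\ge|\psi(\xi)|+4c|\Delta| .
\]
The step $\xi^+=\xi+\Delta+(\eta,0)$ satisfies (\ref{e:step}). As $\xi\to0$,
\[
\psi(\xi^+)=(1+T\mu)\psi(\xi)+\Lambda\eta+TvA_{12}f_2(\xi)+o(|\Delta|).
\]
On the set where $|\psi(\xi)|>c|\xi|$, we have $|f(\xi)|>c|\xi|$. Since $f_2(\xi)=o(|\xi|)$, it follows that $T|f_2(\xi)|=o(|\Delta|)$ there. At small points of this set, $|\psi|$ therefore increases by at least $2c|\Delta|$, while $|\xi|$ increases by at most $2|\Delta|$.

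Hence $|\psi(\xi_j)|-c|\xi_j|$ does not decrease as long as it is positive and $\xi_j$ is small. As $c<|\Lambda|$, it is positive at points arbitrarily close to the origin. This contradicts Lemma \ref{l:desc}.

From now on $A_K$ is Hurwitz. Put $e=f_1(\xi)$ and $w=u-Kx_1$. The map $\Phi(\xi)=(e,x_2,w)$ is a $C^1$ diffeomorphism near the origin, and $q(x_2,w)=f_2(\Phi^{-1}(0,x_2,w))$. Since the Jacobian of $f_2$ vanishes at the origin,
\begin{equation}\label{e:f2q}
|f_2(\xi)-q(x_2,w)|\le o(1)|e|\le o(1)|f(\xi)|\qquad\text{as }\xi\to0 .
\end{equation}

\emph{Step 2: from $f$ to $q$.} Let $V$ be a control Lyapunov function for $f$ with margin $\delta$. For a small fixed $s>0$, put
\[
V_q(x_2,w):=\min_{|e|\le s}V\big(\Phi^{-1}(e,x_2,w)\big).
\]
This function is continuous and positive definite. For small $(x_2,w)\ne0$, any minimizing point $\xi$ is small and nonzero, and has $|e|<s$.

Let $(\pi_x,\pi_w)\in\partial_PV_q(x_2,w)$. For $\xi'$ near $\xi$ we have $V(\xi')\ge V_q(x_2',u'-Kx_1')$, with equality at $\xi$. Hence the vector $p$ with
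\[
p_x=(-K^{\top}\pi_w,\pi_x),\qquad p_u=\pi_w
\]
belongs to $\partial_PV(\xi)$. Set $\delta'=\delta/(2|K|+3)$ and $\alpha=\alpha(\xi)$.

If the second term in (\ref{e:H}) is at most $-\alpha$, then $\delta'|\pi_x|-|\pi_w|\le-\alpha$. Otherwise,
\begin{equation}\label{e:first}
\ip{\pi_x}{f_2}-\ip{\pi_w}{Ke}+\delta|p_x||f|\le-\alpha .
\end{equation}
We may assume $|f|\le1$, so (\ref{e:first}) implies $|\pi_x|+|K||\pi_w|\ge|p_x|\ge\alpha$. If $|\pi_w|\ge2\delta'|\pi_x|$, it follows that
\[
\delta'|\pi_x|-|\pi_w|\le-|\pi_w|/2\le-c'\alpha
\]
for a constant $c'>0$. If $|\pi_w|<2\delta'|\pi_x|$, we use that $|q-f_2|\le\delta'|f|$ near the origin, by (\ref{e:f2q}). Then (\ref{e:first}) gives
\[
\ip{\pi_x}{q}+\delta'|\pi_x||q|\le\ip{\pi_x}{f_2}+3\delta'|\pi_x||f|\le-\alpha+\big((2|K|+3)\delta'-\delta\big)|\pi_x||f|=-\alpha .
\]
When $(x_2,w)$ stays in a compact set that excludes the origin, so does $\xi$, and $\alpha$ is bounded away from zero. Thus $V_q$ is a control Lyapunov function for $q$ with margin $\delta'$.

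\emph{Step 3: from $q$ to $f$.} Let $q$ have a control Lyapunov function with margin $\delta_q$, and put $\gamma=\delta_q/20$. If $k=0$, the function $|w|$ serves. We verify statement (ii) of Theorem \ref{t:main} for $f$, with a small game parameter $\theta$. Below, $C$ denotes constants that depend only on $A$, $B$ and $K$.

By cutting off the nonlinear part of $f$ outside a small ball, we may assume that its Jacobian differs from $[A\ B]$ by at most $\theta$ everywhere. For small $\theta$, $\Phi$ is then a global diffeomorphism, $\Phi$ and $\Phi^{-1}$ are $C$-Lipschitz, $q$ is $L_q$-Lipschitz with $L_q=C\theta$, and $|f_2-q|\le C\theta|e|$. The map $q$ is unchanged near the origin, so it keeps the margin $\delta_q$. Let $\kappa$ be the controller (\ref{e:kappa}) for $q$. Its period $T=\gamma^3/L_q$ tends to infinity as $\theta\to0$, and we may assume $T\ge1$.

Put $w_0=w(0)$ and $w_{j+1}=\kappa(x_2(jT),w_j)$. Let $\omega_0=w_{j+1}-w_j$ on $[jT,jT+1)$, and $\omega_0=0$ on the rest of $I_j$. With $D=(D_1,D_2)$, define $\omega$ by
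\[
\omega=K\big(f_1(\xi)+\theta(|f(\xi)|+|\omega|)D_1\big)+\omega_0 .
\]
For $\theta|K|\le1/2$, this equation has a unique solution, which is Lipschitz in $\xi$. It defines a strategy with $\omega=K\dot x_1+\omega_0$. Hence $\dot w=\omega_0$ and $|w-w_{j+1}|\le|\omega_0|$ on $I_j$.

On $I_j$, put $g=|q(x_2,w_{j+1})|+|\omega_0|$. In the notation of Lemma \ref{l:hidden} applied to $q$, we have $\int_{I_j}g\,dt=S_j$. Moreover $|f|+|\omega|\le C(|e|+g)$, and so
\begin{equation}\label{e:x12}
|\dot x_1-e|+|\dot x_2-q(x_2,w_{j+1})|\le C\theta(|e|+g).
\end{equation}
Differentiating $e=f_1(\xi)$ gives $|\dot e-A_K\dot x_1-A_{12}\dot x_2-B_1\omega_0|\le\theta|\dot\xi|$. Therefore
\[
|\dot e-A_Ke|\le C\theta|e|+Cg .
\]
Let $b$ be a small fixed multiple of $\sqrt{e^\top Pe}$, where $A_K^\top P+PA_K=-I$. Then $\dot b\le-\lambda b+g$ almost everywhere, with $\lambda>0$ independent of small $\theta$. So (\ref{e:int}) holds with $b_j=b(jT)$, and (\ref{e:x12}) gives $E_j\le C\theta(b_j+S_j)$. For small $\theta$, this implies (\ref{e:hidden}).

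Finally, on $I_j$,
\[
|\xi|+|\omega|\le C\big(|(x_2(jT),w_j)|+b_j+S_j+E_j\big).
\]
Lemma \ref{l:hidden} gives the bound in (ii). For small initial states, this bound keeps $\xi$ in the ball where $f$ was not modified.\hfill$\Box$

\textbf{Proof of Corollary \ref{c:tests}.}
By Theorem \ref{t:red}, it suffices to study $q$. We write $x$ for $x_2$ and $\xi=(x,w)$.

(a) For $C>0$, consider the semianalytic sets
\[
Z_C^\pm=\{(x,s):\ \pm x>0,\ |s|\le C,\ x\,q(x,xs)<0\},
\]
with $x$ restricted to a small interval. If the condition in (a) holds, then for some $C$ the closures of both sets meet $\{x=0\}$.

Suppose that these closures do meet $\{x=0\}$. The curve selection lemma \cite{Lo} states that a point in the closure of a semianalytic set is the starting point of an analytic arc whose other points lie in the set. For $Z_C^+$, we can parametrize such an arc as $(\tau^i,s(\tau))$, with $i$ a positive integer and $s$ analytic. The function $\phi(x)=x\,s(x^{1/i})$ has a bounded derivative for small $x>0$. Treating $x<0$ in the same way, we obtain a function $\phi$ with $\phi(0)=0$, with a Lipschitz constant $C_1\ge1$, and with $x\,q(x,\phi(x))<0$ for all small $x\ne0$. In particular, the condition in (a) holds.

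Put $c=1/(2C_1)$, $\delta=c/3$ and $V=|x|+c|w-\phi(x)|$. Every proximal subgradient $(p_x,p_w)$ of $V$ has $|p_x|\le3/2$. If $w\ne\phi(x)$, then $|p_w|=c$, and the second term in (\ref{e:H}) is at most $-c/2$. If $w=\phi(x)$ and $x\ne0$, then $p_x\operatorname{sign}x\ge1/2$, and the first term is at most $-|q(x,\phi(x))|/4$. Thus statement (iii) of Theorem \ref{t:main} holds for $q$.

In the remaining case there is a sign, say $+$, for which the closure of $Z_C^+$ misses $\{x=0\}$ for every $C$. Given $\delta$, we then have $q(x,w)\ge0$ whenever $x$ is small and $x>\delta|w|$. Start the game (\ref{e:game}) for $q$ at $(x_0,0)$, with $x_0>0$ small, and play $D\equiv1$. As long as the state is small, $\dot x\ge\delta|\omega|$, so $x-\delta|w|\ge x_0$. Hence statement (ii) fails. The other sign is treated with $D\equiv-1$.

(b) Let $|\xi(0)|=1$. Some piecewise constant input steers $\dot x=q_d(x,w)$ to $|x|<1/8$ in a positive finite time. Approximate it in $L^1$ by uniformly bounded Lipschitz inputs that start at $w(0)$ and end at $0$. This gives a bounded $\omega=\dot w$ that steers $\xi$ to $|\xi|<1/4$. By continuous dependence and compactness, finitely many such $\omega$ suffice to steer every point of the unit sphere to $|\xi|\le1/2$ along uniformly bounded trajectories. They still do so when a sufficiently small bounded disturbance is added to $\dot x$.

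Now let $|\xi(0)|=s$, and rescale the game (\ref{e:game}) for $q$ by $\xi=s\tilde\xi$, $t=s^{1-d}\tilde t$ and $\omega=s^d\tilde\omega$. On bounded sets, the rescaled game is the system above with a disturbance of size $O(\delta)+o(1)$ as $s\to0$. So, for small $\delta$ and $s$, the norm of the state can be halved against every $D$, in a time of order $s^{1-d}$ and with $|\xi|+|\omega|=O(s)$. Repeating this step, and taking $\omega=0$ if a step ends at the origin, gives uniform stability and uniform attractivity. Hence statement (ii) holds for $q$.\hfill$\Box$

\end{document}
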